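# A short proof of the asymptotic normality of robust smoothers with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boente, González–Manteiga and Pérez–González (2009) found the pointwise normal limit of a kernel $M$-smoother computed after imputing responses that are missing at random. We give a short, self-contained proof in their setting: symmetric errors, smooth, bounded and strictly increasing scores, a Lipschitz regression function with directional derivatives, compactly supported kernels, a consistent scale estimate, and the design and bandwidth conditions used in their proof. One deterministic lemma linearizes both smoothing stages, after which an exchange of summations leaves a sum of independent variables. The same lemma gives the limit of the complete-case smoother.

*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62G20.

*Key words and phrases:* Asymptotic Normality, Imputation, Kernel Weights, Missing Responses, $M$-Smoothers.

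## 1 Introduction

Consider independent, identically distributed pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^d$ with

$$y_i=m(\mathbf x_i)+\sigma(\mathbf x_i)\,\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $\sigma>0$, the covariate $\mathbf x_i$ has density $f$, and $\varepsilon_i$ is symmetric about zero and independent of $\mathbf x_i$. The errors need not have moments.

A few outlying responses can ruin a kernel average, and the usual remedy is to solve a locally weighted $M$-equation instead. For complete samples, limit distributions were obtained by Härdle (1984) and, with estimated scale, by Härdle and Tsybakov (1988) and Boente and Fraiman (1990).

When some responses are missing, one may smooth the complete cases only, or use that fit to fill the gaps and smooth again. Chu and Cheng (1995) and González–Manteiga and Pérez–González (2004) studied these strategies for local least squares. The robust versions, called the *simplified* and the *imputed* local $M$-smoothers, are due to Boente, González–Manteiga and Pérez–González (2009), henceforth BGP. Later work on missing responses includes the local linear $M$-estimators of Luo, Zhang and Xu (2014) and the additive model estimators of Boente and Martínez (2017).

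The main result of BGP, their Proposition 4.2.1, is the limit distribution of the imputed smoother. The difficulty is that each imputed value solves its own nonlinear equation, with its own estimated scale, in the data that the second stage uses again. BGP start from an expansion of the first stage that is uniform over a fixed compact set. They then split both stages into several terms, compute means and covariances of double sums, and project a $U$-statistic. Uniform expansions of this kind are substantial results in themselves; see Kong, Linton and Xia (2010).

Our purpose is to prove that result without these steps, under conditions implied by those that BGP use (see Remark 4.2). We bound the linearization error of a weighted $M$-equation deterministically, in terms of the size of the shifts in the data and one weighted sum of signs. The bound holds for all scales near the true one simultaneously. It therefore applies directly to estimated scales and imputed responses, and only an average of the first-stage errors has to be of smaller order than the final rate.

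The ingredients have classical sources. Locating a root through the signs of a monotone estimating function goes back to Huber (1964). Bounding a remainder by a supremum distance times a total variation is the device of Boos and Serfling (1980). Our sum of signs is a weighted form of the symmetry statistic of Butler (1969). The estimators and their limits, including the convolution kernel, are those of BGP.

Section 2 recalls the estimators, and Sections 3 and 4 state their limits. Section 5 has some final comments. All proofs are in the Appendix.

## 2 Robust Estimators

Let $\delta_i=1$ when $y_i$ is observed and $\delta_i=0$ otherwise. The triples $(y_i,\mathbf x_i,\delta_i)$ are independent and identically distributed, and responses are missing at random:

$$P(\delta_i=1\mid y_i,\mathbf x_i)=p(\mathbf x_i). \tag{2}$$

By (1) and (2), the errors are independent of the *design* $\mathcal D=(\mathbf x_i,\delta_i)_{i\le n}$. We write $\varepsilon$ for a generic error and $\widehat s(\mathbf u)>0$ for an estimate of $\sigma(\mathbf u)$, which may depend on the sample in any way.

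### 2.1 Simplified Local $M$-Smoother

Given a kernel $K$, a bandwidth $h_n$ and a score $\psi_1$, the simplified smoother (*SLMS*) $\widehat m_{\mathrm S}(\mathbf u)$ solves

$$\sum_{j=1}^n\delta_j\,K\!\left(\frac{\mathbf x_j-\mathbf u}{h_n}\right)\psi_1\!\left(\frac{y_j-\widehat m_{\mathrm S}(\mathbf u)}{\widehat s(\mathbf u)}\right)=0 . \tag{3}$$

### 2.2 Imputed Local $M$-Smoother

Given a predictor $\widetilde m$, put $\widehat y_i=\delta_iy_i+(1-\delta_i)\widetilde m(\mathbf x_i)$. With a kernel $L$, a bandwidth $\gamma_n$ and a score $\psi$, the imputed smoother (*ILMS*) $\widehat m_{\mathrm I}(\mathbf x)$ solves

$$\sum_{i=1}^n L\!\left(\frac{\mathbf x_i-\mathbf x}{\gamma_n}\right)\psi\!\left(\frac{\widehat y_i-\widehat m_{\mathrm I}(\mathbf x)}{\widehat s(\mathbf x)}\right)=0 . \tag{4}$$

For the scores considered below, each equation has exactly one root unless all its weights vanish. In that case the estimator may be defined arbitrarily.

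## 3 Asymptotic Distribution of the SLMS

Fix $\mathbf x\in\mathbb R^d$. The first three assumptions refer to a generic kernel $G$, bandwidth $\gamma_n$ and score $\phi$.

**N1.** $G$ is bounded and nonnegative, $\int G=1$, and $\int\|\mathbf v\|^2G(\mathbf v)\,d\mathbf v<\infty$.

**N2.** $n\gamma_n^d\to\infty$ and $\gamma_n n^{1/(d+2)}\to\beta\in[0,\infty)$.

**N3.** $\phi$ is odd, bounded and strictly increasing, with a bounded Lipschitz derivative, and $A_0(\phi)=E\phi'(\varepsilon)>0$.

**N4.** $\sigma$ is continuous at $\mathbf x$. For some $C$ and all $\mathbf u$, $|m(\mathbf u)-m(\mathbf x)|\le C\|\mathbf u-\mathbf x\|$. For every $\mathbf v$, the limit $m'(\mathbf x,\mathbf v)=\lim_{t\downarrow0}\{m(\mathbf x+t\mathbf v)-m(\mathbf x)\}/t$ exists.

**N5.** $f$ is bounded, and $g=pf$ is positive and continuous at $\mathbf x$.

Requiring $\int G=1$ is no restriction, since constant factors do not affect (3) or (4). Define

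$$b(G)=\beta^{1+d/2}\int G(\mathbf v)\,m'(\mathbf x,\mathbf v)\,d\mathbf v .$$

The following result corresponds to Proposition 3.4.1 of BGP.

**Proposition 3.1.** *Let $K$, $h_n$ and $\psi_1$ satisfy **N1**, **N2** and **N3**, respectively. If **N4** and **N5** hold and $\widehat s(\mathbf x)\xrightarrow{p}\sigma(\mathbf x)$, then*

$$(nh_n^d)^{1/2}\big(\widehat m_{\mathrm S}(\mathbf x)-m(\mathbf x)\big)\xrightarrow{D}\mathcal N\!\left(b(K),\ \frac{\sigma^2(\mathbf x)}{g(\mathbf x)}\,\frac{E\psi_1^2(\varepsilon)}{A_0^2(\psi_1)}\int K^2\right).$$

## 4 Asymptotic Distribution of the ILMS

The limit now involves $p(\mathbf x)$ and $f(\mathbf x)$ separately, so the value $f(\mathbf x)$ must be tied to nearby values of $f$.

**N6.** $\mathbf x$ is a Lebesgue point of $f$, that is, $\int_{\|\mathbf v\|\le1}|f(\mathbf x+t\mathbf v)-f(\mathbf x)|\,d\mathbf v\to0$ as $t\downarrow0$.

This holds at every continuity point of $f$, and at almost every $\mathbf x$ in any case. Write $K_t(\mathbf v)=t^dK(t\mathbf v)$ and

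$$\tau=p(\mathbf x)A_0(\psi)+(1-p(\mathbf x))\psi'(0),\qquad \theta=\frac{(1-p(\mathbf x))\psi'(0)}{\tau}.$$

**Proposition 4.1.** *Let $L$, $\gamma_n$ and $\psi$ satisfy **N1**, **N2** and **N3**, respectively, with $L$ of compact support. Suppose that **N4** to **N6** hold and that $\widehat s(\mathbf x)\xrightarrow{p}\sigma(\mathbf x)$. Let $\mathcal U$ be a neighborhood of $\mathbf x$. Then*

$$(n\gamma_n^d)^{1/2}\big(\widehat m_{\mathrm I}(\mathbf x)-m(\mathbf x)\big)\xrightarrow{D}\mathcal N\!\left(b_1,\ \frac{\sigma^2(\mathbf x)}{g(\mathbf x)}\,V\right)$$

*in each of the following cases.*

*i) The predictor satisfies $(n\gamma_n^d)^{1/2}\sup_{\mathcal U}|\widetilde m-m|\xrightarrow{p}0$. Here*

$$b_1=b(L),\qquad V=(1-\theta)^2\,\frac{E\psi^2(\varepsilon)}{A_0^2(\psi)}\int L^2 .$$

*ii) The predictor is $\widetilde m=\widehat m_{\mathrm S}$, where $K$ satisfies **N1** and has compact support, $\psi_1$ satisfies **N3**, $\gamma_n/h_n\to\kappa\in(0,\infty)$, and $\sup_{\mathcal U}|\widehat s-\sigma|\xrightarrow{p}0$. Here, with $\Lambda$ the convolution $L*K_\kappa$,*

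$$b_1=(1-\theta)\,b(L)+\theta\,b(\Lambda),\qquad V=\int E\left[(1-\theta)L(\mathbf v)\frac{\psi(\varepsilon)}{A_0(\psi)}+\theta\,\Lambda(\mathbf v)\frac{\psi_1(\varepsilon)}{A_0(\psi_1)}\right]^2d\mathbf v .$$

**Remark 4.1.** These are the limits in Proposition 4.2.1 of BGP. In their notation, $\Lambda=\kappa^d\,\Gamma(\cdot,\kappa)$. Since $1-\theta=p(\mathbf x)A_0(\psi)/\tau$, taking the factor $p^2(\mathbf x)/\tau^2$ out of $V$ gives their variances. Their bias in ii) is $b(L)+\theta\{b(\Lambda)-b(L)\}$, because the positive homogeneity of $m'(\mathbf x,\cdot)$ gives

$$b(\Lambda)-b(L)=\frac{\beta^{1+d/2}}{\kappa}\iint L(\mathbf v)K(\mathbf u)\,\{m'(\mathbf x,\mathbf u+\kappa\mathbf v)-\kappa\,m'(\mathbf x,\mathbf v)\}\,d\mathbf u\,d\mathbf v .$$

**Remark 4.2.** Our hypotheses follow from those in the statement of BGP together with two conditions invoked in their proof.

- The first is $n\gamma_n^d\to\infty$, which is automatic when $\beta>0$. Without it, the probability that all weights in (4) vanish does not tend to zero.
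- The second is the continuity of $p$ at $\mathbf x$. It makes $f=g/p$ continuous there, and we have weakened it to **N6**. Some such condition is necessary, since changing $p$ and $f$ at the single point $\mathbf x$, with their product fixed, can change the stated limit without changing the law of the data.

We do not need their tail conditions on $\psi''$ and on the kernels, the continuity of the error distribution, or their assumption that the smoothers are consistent. Their statement of ii) also mentions the bound $\sup|\widehat m_{\mathrm S}-m|=O_p((n\gamma_n^d)^{-1/2})$ over fixed compact neighborhoods. We neither assume nor claim this bound, as such suprema typically carry an extra factor $\sqrt{\log n}$ (Härdle, 1989).

## 5 Concluding Remarks

The proof explains the form of the limit in case ii). To first order, the imputed smoother is a convex combination of two simplified smoothers with bandwidth $\gamma_n$. One has kernel $L$ and score $\psi$, and the other has kernel $\Lambda$ and score $\psi_1$. The weight $\theta$ is the share of the slope of equation (4) that comes from the imputed responses.

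Both propositions imply consistency in probability. The almost sure results of BGP and nearest neighbor weights are not treated here.

## A Appendix: Proofs

Besides elementary facts, we use three textbook results.

- *Doob's inequality.* A martingale $(S_k)_{k\le n}$ satisfies $E\max_kS_k^4\le(4/3)^4ES_n^4$.
- *Lindeberg's theorem.* A sum of independent centered variables, all bounded by a constant tending to zero, converges in law to $\mathcal N(0,v)$ if its variance tends to $v$.
- *Continuity of dilations.* The map $t\mapsto G(t\,\cdot)$, $t>0$, is continuous in $L^1$ if $G$ is integrable. It is continuous in the supremum norm if $G$ is continuous and vanishes at infinity.

### A.1 A deterministic linearization

Let $\phi$ satisfy **N3**. Take finitely many weights $a_j\ge0$, not all zero, real numbers $e_j$ and $\mu_j$, and a scale $s>0$. Let $T$ be the root of the strictly decreasing function

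$$\Psi(t)=\sum_ja_j\,\phi\!\left(\frac{e_j+\mu_j-t}{s}\right).$$

Define

$$\ell=\sum_ja_j\{\phi(e_j)+\phi'(e_j)\mu_j\},\qquad W=\sup_{r>0}\Big|\sum_ja_j\,\mathrm{sg}(e_j)\,1_{\{|e_j|>r\}}\Big|,\qquad \rho=W+\Big(\sum_ja_j\mu_j^2\Big)^{1/2}.$$

**Lemma A.1.** *Let $A,B,\eta>0$ and suppose that $\sum a_j\le B$. Then $|\ell|\le(\|\phi'\|_1+\sqrt B\,\|\phi'\|_\infty)\rho$. Moreover, there is $\eta'>0$, depending only on $A,B,\eta$ and $\phi$, such that*

$$\Big|\sum a_j\phi'(e_j)-A\Big|+|s-1|+\rho\le\eta'\quad\Longrightarrow\quad|T-\ell/A|\le\eta\rho .$$

PROOF. An odd, continuously differentiable function $\chi$ satisfies $\chi(e)=\mathrm{sg}(e)\int_0^\infty1_{\{|e|>r\}}\chi'(r)\,dr$. Hence

$$\Big|\sum a_j\chi(e_j)\Big|\le W\,\|\chi'\|_1 . \tag{A.1}$$

Since $\phi$ is bounded and monotone, $\phi'$ is integrable. The bound on $\ell$ follows from (A.1) and the Cauchy–Schwarz inequality.

For the second claim, it suffices to show that $|T-\ell/A|\le\eta\rho$ holds eventually along any sequence of equations with $\sum a_j\le B$, $\sum a_j\phi'(e_j)\to A$, $s\to1$ and $\rho\to0$. Put $\phi_s=\phi(\cdot/s)$. Being integrable and Lipschitz, $\phi'$ vanishes at infinity, so $\phi_s'\to\phi'$ both in $L^1$ and uniformly.

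If $t=O(\rho)$, then $\sum a_j(\mu_j-t)^2=O(\rho^2)$ and $\sum a_j|\mu_j-t|=O(\rho)$. Therefore

$$\Psi(t)=\sum a_j\phi_s(e_j)+\sum a_j\phi_s'(e_j)(\mu_j-t)+O(\rho^2)=\ell-At+o(1)\rho .$$

The first equality is Taylor's formula. The second uses (A.1) with $\chi=\phi_s-\phi$ in the first sum, and the uniform convergence of $\phi_s'$ in the second.

Take $t_\pm=\ell/A\pm\eta\rho$, which are $O(\rho)$. Then $\Psi(t_\pm)=\{\mp A\eta+o(1)\}\rho$. Eventually $\Psi(t_+)\le0\le\Psi(t_-)$, and so $t_-\le T\le t_+$. $\square$

Because the lemma is deterministic, $s$ and the $\mu_j$ may depend on the sample in any way. If

$$\sum a_j=O_p(1),\qquad\sum a_j\phi'(e_j)\xrightarrow{p}A>0,\qquad s\xrightarrow{p}1,\qquad\rho\xrightarrow{p}0, \tag{A.2}$$

then the weights are not all zero with probability tending to one, and

$$T=\ell/A+o_p(1)\,\rho=O_p(1)\,\rho . \tag{A.3}$$

The same $\eta'$ serves for all equations. Thus, if (A.2) holds uniformly over a family of equations, the factors $o_p(1)$ and $O_p(1)$ in (A.3) are uniform over that family.

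### A.2 Kernel sums

By translating and rescaling the data, and multiplying the scores by constants, we may assume

$$\mathbf x=\mathbf 0,\qquad m(\mathbf 0)=0,\qquad\sigma(\mathbf 0)=1,\qquad A_0(\psi)=A_0(\psi_1)=1 .$$

Let $\gamma=\gamma_n$, except in the proof of Proposition 3.1, where $\gamma=h_n$. Put

$$N=n\gamma^d,\qquad\mathbf v_j=\mathbf x_j/\gamma,\qquad e_j=\delta_j\sigma(\mathbf x_j)\varepsilon_j,\qquad q=f-g,\qquad g_0=g(\mathbf 0),\qquad q_0=q(\mathbf 0).$$

The letter $C$ denotes constants that do not depend on $n$, $i$ or $j$. By **N2** and **N4**,

$$N\to\infty,\qquad\gamma\sqrt N\to\beta^{1+d/2},\qquad|m(\mathbf x_j)|\le C\|\mathbf v_j\|/\sqrt N . \tag{A.4}$$

A change of variables gives

$$E\,\frac1N\sum_j\delta_jH(\mathbf v_j,\varepsilon_j)=\int EH(\mathbf v,\varepsilon)\,g(\gamma\mathbf v)\,d\mathbf v , \tag{A.5}$$

and likewise with $1-\delta_j$ and $q$ in place of $\delta_j$ and $g$. Under **N5** and **N6**, $q(\gamma\,\cdot)\to q_0$ in $L^1$ on every ball. For a kernel $G$ and a score $\phi$, define

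$$Z(G,\phi)=\frac1{Ng_0}\sum_j\delta_jG(\mathbf v_j)\{\phi(e_j)+\phi'(e_j)m(\mathbf x_j)\}.$$

**Lemma A.2.** *Assume **N2**, **N4** and **N5**.*

*a) Let $H_n\to H$ pointwise, with $|H_n(\mathbf v,\cdot)|\le\bar H(\mathbf v)$ and $\bar H\in L^1\cap L^2$. Then*

$$\frac1N\sum_j\delta_jH_n(\mathbf v_j,\varepsilon_j)\xrightarrow{p}g_0\int EH(\mathbf v,\varepsilon)\,d\mathbf v .$$

*If **N6** holds and $\bar H$ is bounded with compact support, the same is true with $1-\delta_j$ and $q_0$.*

*b) For $k=1,2$, let $\alpha_k$ be a constant, let $G_k$ satisfy **N1**, and let $\phi_k$ satisfy **N3** with $A_0(\phi_k)=1$. Then*

$$\sqrt N\sum_k\alpha_kZ(G_k,\phi_k)\xrightarrow{D}\mathcal N\!\left(\sum_k\alpha_kb(G_k),\ \frac1{g_0}\int E\Big[\sum_k\alpha_kG_k(\mathbf v)\phi_k(\varepsilon)\Big]^2d\mathbf v\right).$$

*c) If the weights $a_j$ are functions of $\mathcal D$, then $E(W^4\mid\mathcal D)\le10\big(\sum a_j^2\big)^2$.*

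*d) Fix $R$, and put $\mathcal J=\{j:\|\mathbf v_j\|\le R\}$ and $\mathbf z_j=(\mathbf v_j,\delta_j,\varepsilon_j)$. For uniformly bounded functions $H_n$, let $S_n(\mathbf u)=N^{-1}\sum_{j\in\mathcal J}H_n(\mathbf u,\mathbf z_j)$ and $\bar S_n(\mathbf u)=ES_n(\mathbf u)$. Then $E|\mathcal J|\le CN$ and*

$$\max_{i\in\mathcal J}|S_n(\mathbf v_i)-\bar S_n(\mathbf v_i)|\xrightarrow{p}0 .$$

PROOF. a) By (A.5), the variance is $O(1/N)$, and the mean converges by dominated convergence. For the version with $1-\delta_j$, first replace $q(\gamma\,\cdot)$ by $q_0$ using the local $L^1$ convergence.

b) The part of $\sqrt NZ(G,\phi)$ that contains $m$ is $\gamma\sqrt N/g_0$ times the average in a) with

$$H_n(\mathbf v,\varepsilon)=G(\mathbf v)\,\phi'(\sigma(\gamma\mathbf v)\varepsilon)\,m(\gamma\mathbf v)/\gamma,\qquad\bar H(\mathbf v)=C\|\mathbf v\|G(\mathbf v).$$

It therefore tends to $b(G)$ in probability. The rest of the linear combination is a sum of independent terms, centered by symmetry and bounded by $C/\sqrt N$. Its variance has the stated limit by (A.5) and dominated convergence, so Lindeberg's theorem applies.

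c) Given $\mathcal D$ and all the $|e_j|$, the signs of the nonzero $e_j$ are independent and fair. List these indices in decreasing order of $|e_j|$. Each sum in the definition of $W$ is then a partial sum of $\sum\pm a_j$. Apply Doob's inequality and $E(\sum\pm a_j)^4\le3(\sum a_j^2)^2$.

d) The bound on $E|\mathcal J|$ holds because $f$ is bounded. Given $\mathbf z_i$, the variable $N\{S_n(\mathbf v_i)-\bar S_n(\mathbf v_i)\}$ is a sum of $n$ uniformly bounded terms. Those with $j\ne i$ are independent and centered, with total variance at most $CN$. Its conditional fourth moment is thus at most $CN^2$. Hence

$$E\sum_{i\in\mathcal J}|S_n(\mathbf v_i)-\bar S_n(\mathbf v_i)|^4\le CN^{-2}E|\mathcal J|\to0 .\qquad\square$$

Below, moment bounds are turned into bounds in probability by Markov's inequality, applied conditionally on $\mathcal D$ where appropriate.

### A.3 The two limits

PROOF OF PROPOSITION 3.1. Equation (3) at $\mathbf 0$ has the form of Section A.1 with $\phi=\psi_1$, $a_j=\delta_jK(\mathbf v_j)/N$, $\mu_j=m(\mathbf x_j)$ and $s=\widehat s(\mathbf 0)$. By Lemma A.2 a), both $\sum a_j$ and $\sum a_j\psi_1'(e_j)$ tend to $g_0$ in probability. By (A.4) and (A.5), both $\sum a_j^2$ and $\sum a_j\mu_j^2$ are $O_p(1/N)$, so Lemma A.2 c) gives $\rho=O_p(N^{-1/2})$. Now (A.3) reads

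$$\widehat m_{\mathrm S}(\mathbf 0)=Z(K,\psi_1)+o_p(N^{-1/2}),$$

and Lemma A.2 b) gives the result. $\square$

PROOF OF PROPOSITION 4.1. Put

$$a_i=L(\mathbf v_i)/N,\qquad\mathcal I=\{i:\delta_i=0,\ a_i>0\},\qquad\Pi=\sum_{i\in\mathcal I}a_i\widetilde m(\mathbf x_i).$$

In each of the two cases we shall verify that

$$\sum_{i\in\mathcal I}a_i\widetilde m(\mathbf x_i)^2=O_p(1/N). \tag{A.6}$$

*The second stage.* Assume (A.6). Equation (4) has the form of Section A.1 with $\phi=\psi$, $\mu_i=\delta_im(\mathbf x_i)+(1-\delta_i)\widetilde m(\mathbf x_i)$ and $s=\widehat s(\mathbf 0)$. Since $e_i=0$ when $\delta_i=0$, we have $\ell=g_0Z(L,\psi)+\psi'(0)\Pi$. Lemma A.2 a) gives $\sum a_i=O_p(1)$ and

$$\sum a_i\psi'(e_i)\xrightarrow{p}A=g_0+q_0\psi'(0)>0 .$$

By (A.4) to (A.6), both $\sum a_i^2$ and $\sum a_i\mu_i^2$ are $O_p(1/N)$, so again $\rho=O_p(N^{-1/2})$. Note that $g_0/A=1-\theta$ and $q_0\psi'(0)/A=\theta$. Thus (A.3) yields

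$$\widehat m_{\mathrm I}(\mathbf 0)=(1-\theta)Z(L,\psi)+\frac{\psi'(0)}{A}\,\Pi+o_p(N^{-1/2}). \tag{A.7}$$

*Case i).* For large $n$, every $\mathbf x_i$ with $i\in\mathcal I$ lies in $\mathcal U$. Hence $\max_{i\in\mathcal I}|\widetilde m(\mathbf x_i)-m(\mathbf x_i)|=o_p(N^{-1/2})$, which with (A.4) proves (A.6). By Lemma A.2 a),

$$\sqrt N\,\Pi=\gamma\sqrt N\cdot\frac1N\sum_i(1-\delta_i)L(\mathbf v_i)\frac{m(\gamma\mathbf v_i)}{\gamma}+o_p(1)\xrightarrow{p}q_0\,b(L).$$

So $\sqrt N\,\widehat m_{\mathrm I}(\mathbf 0)=(1-\theta)\sqrt NZ(L,\psi)+\theta b(L)+o_p(1)$, and Lemma A.2 b) proves i).

*Case ii): linearizing the imputed values.* Let $\kappa_n=\gamma_n/h_n$. Choose $R$ so that the ball $\|\mathbf v\|\le R$ contains $\operatorname{supp}L$, $\operatorname{supp}\Lambda$ and all the sets $\operatorname{supp}L+\operatorname{supp}K_{\kappa_n}$. Take $\mathcal J$ as in Lemma A.2 d), so that $\mathcal I\subset\mathcal J$ and $|\mathcal J|=O_p(N)$.

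For $i\in\mathcal I$, equation (3) at $\mathbf x_i$ has the form of Section A.1 with $\phi=\psi_1$, $\mu_j=m(\mathbf x_j)$, $s=\widehat s(\mathbf x_i)$ and weights

$$a_{ij}=\delta_jK_{\kappa_n}(\mathbf v_j-\mathbf v_i)/N\le(C/N)\,1_{\{j\in\mathcal J\}} .$$

Let $\rho_i$ be the corresponding value of $\rho$. We check the four conditions in (A.2), uniformly in $i\in\mathcal I$.

1. We have $\sum_ja_{ij}\le C|\mathcal J|/N=O_p(1)$.

2. By Lemma A.2 d), $\sum_ja_{ij}\psi_1'(e_j)$ differs by a uniform $o_p(1)$ from
$$\int K_{\kappa_n}(\mathbf v-\mathbf v_i)\;g(\gamma\mathbf v)\,E\psi_1'(\sigma(\gamma\mathbf v)\varepsilon)\,d\mathbf v .$$
The first factor is a probability density on $\|\mathbf v\|\le R$, and the rest of the integrand tends to $g_0$ uniformly there. So the limit is $g_0$.

3. The uniform consistency of $\widehat s$ and the continuity of $\sigma$ at $\mathbf 0$ give $\max_{i\in\mathcal I}|\widehat s(\mathbf x_i)-1|\xrightarrow{p}0$.

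4. By (A.4), both $\sum_ja_{ij}^2$ and $\sum_ja_{ij}\mu_j^2$ are at most $C|\mathcal J|/N^2$. Lemma A.2 c) then gives
$$E\Big(\sum_{i\in\mathcal I}\rho_i^4\ \Big|\ \mathcal D\Big)\le C|\mathcal J|^3/N^4=O_p(1/N).$$
In particular, $\max_{i\in\mathcal I}\rho_i\xrightarrow{p}0$.

Since $a_i\le C/N$, the last bound also gives $\sum_{\mathcal I}a_i\rho_i^4=O_p(N^{-2})$. By Hölder's inequality,

$$\sum_{i\in\mathcal I}a_i\rho_i^2=O_p(N^{-1}),\qquad\sum_{i\in\mathcal I}a_i\rho_i=O_p(N^{-1/2}). \tag{A.8}$$

Write $\zeta_j=\psi_1(e_j)+\psi_1'(e_j)m(\mathbf x_j)$. By (A.3), uniformly in $i\in\mathcal I$,

$$\widetilde m(\mathbf x_i)=\frac1{g_0}\sum_ja_{ij}\zeta_j+o_p(1)\rho_i=O_p(1)\rho_i .$$

Together with (A.8), this proves (A.6). Multiplying by $a_i$, summing over $\mathcal I$ and exchanging the sums, we also obtain

$$\Pi=\frac1{Ng_0}\sum_{j\in\mathcal J}\delta_jc_j\zeta_j+o_p(N^{-1/2}),\qquad c_j=\frac1N\sum_i(1-\delta_i)L(\mathbf v_i)K_{\kappa_n}(\mathbf v_j-\mathbf v_i). \tag{A.9}$$

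*Case ii): identifying the coefficients.* In the notation of Lemma A.2 d), $c_j=S_n(\mathbf v_j)$ with $\bar S_n(\mathbf u)=\int L(\mathbf v)K_{\kappa_n}(\mathbf u-\mathbf v)q(\gamma\mathbf v)\,d\mathbf v$. Moreover,

$$\sup_{\mathbf u}|\bar S_n(\mathbf u)-q_0\Lambda(\mathbf u)|\le C\int L(\mathbf v)\,|q(\gamma\mathbf v)-q_0|\,d\mathbf v+C\|K_{\kappa_n}-K_\kappa\|_1\to0 .$$

Hence the differences $r_j=c_j-q_0\Lambda(\mathbf v_j)$ satisfy $\max_{j\in\mathcal J}|r_j|\xrightarrow{p}0$.

The $r_j$ are functions of $\mathcal D$. Given $\mathcal D$, the $\psi_1(e_j)$ are independent, centered and bounded, while $|\psi_1'(e_j)m(\mathbf x_j)|\le C/\sqrt N$ for $j\in\mathcal J$. Therefore

$$E\Big(\Big|\sum_{j\in\mathcal J}\delta_jr_j\zeta_j\Big|\ \Big|\ \mathcal D\Big)\le C\max_{j\in\mathcal J}|r_j|\left(|\mathcal J|^{1/2}+\frac{|\mathcal J|}{\sqrt N}\right)=o_p(\sqrt N).$$

We may thus replace $c_j$ by $q_0\Lambda(\mathbf v_j)$ in (A.9), which gives $\Pi=q_0Z(\Lambda,\psi_1)+o_p(N^{-1/2})$. Substituting in (A.7),

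$$\widehat m_{\mathrm I}(\mathbf 0)=(1-\theta)\,Z(L,\psi)+\theta\,Z(\Lambda,\psi_1)+o_p(N^{-1/2}).$$

The kernel $\Lambda$ satisfies **N1**, so Lemma A.2 b) proves ii). $\square$
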